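\documentclass[a4paper]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Optimal Incentive Ratio in Concave Exchange Economies, up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Efficient and individually rational exchange can be manipulated, and under the Walrasian mechanism a false report can multiply an agent's utility by an unbounded factor. We determine, up to a constant factor, how much of this is unavoidable. There are $n$ agents and $m$ divisible commodities, and utilities range over all nonnegative, continuous, nondecreasing concave functions. For every profile $e$ of nonzero endowments, the least incentive ratio of an efficient and individually rational mechanism lies between $\tau(e)$ and $4\tau(e)+2$. Here $\tau(e)$ is an explicit index of the concentration of ownership, equal to 1 in Fisher markets and never above $\min\{n,m\}$. In the worst case over endowments the optimal ratio is $\Theta(\min\{n,m\})$, and it is exactly $n$ when $n\le m$. The upper bound comes from a Nash welfare mechanism whose weights depend on the reports. It survives the withholding of endowments and applies to at least one member of any manipulating coalition. For efficient mechanisms that select from the core there is no bound in terms of $\tau$, even with four agents and two commodities.
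\end{abstract}

\section{Introduction}

Two basic demands on a trading mechanism are that it exhausts the gains from trade (efficiency) and that it leaves nobody worse off than with her endowment (individual rationality). Hurwicz \cite{Hurwicz} showed that such a mechanism must sometimes reward an agent for lying about her preferences. His theorem does not say how large the reward must be.

The \textit{incentive ratio} \cite{Chen2011} measures this reward: it is the largest factor by which an agent can multiply her utility through a false report. In Fisher markets, competitive equilibrium has ratio at most 2 for Leontief and for gross substitutes utilities \cite{Chen2011}, \cite{Chen2012}, \cite{Chen2022}. Polak \cite{Polak} found that this guarantee breaks down when agents own commodities instead of money. The ratio is then unbounded with two agents and two commodities, although for Cobb--Douglas utilities, under positivity assumptions, he bounded it by the number $m$ of commodities. This leaves open whether the fault lies with the Walrasian mechanism or with exchange itself.

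We answer this question by optimising over all mechanisms. The answer depends on one statistic of the endowments $e=(e_1,\dots,e_n)$, the \textit{concentration index}
$$\tau(e)=\max_{\emptyset\neq T\subseteq\{1,\dots,n\}}\ \sum_{i\in T}\ \max_{j:\,e_{ij}>0}\ \frac{e_{ij}}{\sum_{k\in T}e_{kj}} .$$
Within a group $T$ of traders, credit each member with her largest market share; the index is the largest total over all groups. Let $\zeta^*(e)$ be the least incentive ratio of an efficient and individually rational mechanism, when true and reported utilities may be any nonnegative, continuous, nondecreasing concave functions. Our main result (Theorem \ref{thm:main}) is that, for every profile of nonzero endowments,
$$\tau(e)\ \le\ \zeta^*(e)\ \le\ 4\tau(e)+2 .$$

Since $\tau(e)\le m$, a bound of the order Polak obtained for Cobb--Douglas economies is available for all these utilities and any number of agents, provided one changes the mechanism. When $n\ge m$, no mechanism improves on this order in the worst case. The theorem also locates Fisher markets among exchange economies: their endowments are exactly those with $\tau=1$, and a constant ratio is achievable on a family of endowment profiles if and only if $\tau$ is bounded on it.

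Most of the work is in the upper bound. For each agent, our mechanism computes how many copies of her endowment she could be given while everyone else is kept as well off as without trade. The reciprocal of this number is her weight. The mechanism then maximises the weighted product of utilities over the individually rational allocations. Both steps are convex programming problems. Two features of the mechanism cannot be avoided. Weights fixed in advance give a ratio above $n/2$ on some profiles with two commodities (Example \ref{exa:fixed}), and any efficient mechanism with a guarantee in terms of $\tau$ must sometimes leave the core (Proposition \ref{prop:core}).

\subsection*{Related work}
The closest work is \cite{Polak}, which studies the same measure in the same model, for the Walrasian mechanism only. Bei, Tao, Wu and Yang \cite{Bei} study incentive ratios of Nash welfare mechanisms, and the best ratio of envy-free mechanisms, for division problems without private endowments. Private endowments add a difficulty: the mechanism has to respect a participation constraint that the manipulator herself reports.

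Serizawa \cite{Serizawa} extended Hurwicz's theorem to any number of agents and commodities. Schummer \cite{Schummer} studies efficient rules with small gains from manipulation in two-agent economies, and Cho \cite{Cho} proves impossibility results for parametrised weakenings of the axioms. Tierney \cite{Tierney} asks how often efficient rules are manipulable in quasilinear economies. Roberts and Postlewaite \cite{RP} show that the gain from manipulating the Walrasian mechanism vanishes in large economies under regularity conditions; our bounds concern a given finite economy and need no such conditions. Postlewaite \cite{Postlewaite} showed that efficient and individually rational mechanisms can be manipulated by withholding endowments. Theorem \ref{thm:upper} limits the gain from this as well. On narrow domains the impossibility can disappear, for instance for two Leontief agents and two commodities \cite{Nicolo}. We know of no earlier efficient and individually rational mechanism for general concave utilities whose incentive ratio is bounded in terms of $m$ alone.

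Several ingredients come from elsewhere. The weighted product of utilities goes back to Nash \cite{Nash} and Eisenberg \cite{Eisenberg}. Bounding the harm that one agent does to the others through the optimality conditions for this product is a method used by Cole, Gkatzelis and Goel \cite{CGG}. Our weights measure the resources that can be freed at given utility levels, as do Debreu's coefficient of resource utilisation \cite{Debreu} and Luenberger's benefit function \cite{Luenberger}. The sum in the definition of $\tau$ is a total sensitivity in the sense of Langberg and Schulman \cite{LS}. The economy in Proposition \ref{prop:core} is modelled on the market of Postlewaite and Rosenthal \cite{PR}.

\subsection*{Organisation}
Section \ref{sec:prelim} sets up the model and the concentration index. Section \ref{sec:results} proves the lower bounds, then defines the mechanism and bounds its incentive ratio. Section \ref{sec:conclusion} lists what remains open.

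\section{Preliminaries, exchange economies and mechanisms}
\label{sec:prelim}

The set of agents is $N=\{1,\dots,n\}$ and there are $m$ divisible commodities. Inequalities between vectors hold coordinatewise. For bundles $e_1,\dots,e_n$ and $T\subseteq N$ we put $e_T=\sum_{i\in T}e_i$, with $j$-th coordinate $e_{Tj}$.

\begin{definition}[Exchange economy]
An economy $\xi=(u,e)$ specifies for each $i\in N$ a utility function $u_i$ on $\mathbb{R}^m_+$ and an endowment $e_i\in\mathbb{R}^m_+$. An allocation is a list of bundles $x\in(\mathbb{R}^m_+)^n$ with $\sum_i x_i\le e_N$.
\end{definition}

The following assumption is in force throughout, for true and for reported data.

\begin{assumption}
\label{ass}
Every endowment is nonzero. Every utility function belongs to the set $U$ of continuous, nondecreasing, concave functions $\mathbb{R}^m_+\to\mathbb{R}_+$.
\end{assumption}

Linear, Leontief and Cobb--Douglas functions (of degree one) all belong to $U$. Note that $u(\theta y)\ge\theta u(y)$ for $u\in U$ and $\theta\in[0,1]$.

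\begin{definition}[Individual rationality, efficiency, core]
A bundle $y$ is acceptable to agent $i$ if $u_i(y)\ge u_i(e_i)$. An allocation is
\begin{enumerate}
\item individually rational if it gives every agent an acceptable bundle;
\item efficient if no allocation is at least as good for all agents and strictly better for one;
\item in the core if no nonempty $T\subseteq N$ can divide $e_T$ so that all its members are strictly better off.
\end{enumerate}
\end{definition}

\subsection{The incentive ratio of a mechanism and the concentration index}

\begin{definition}[Incentive ratio]
A mechanism for the endowments $e$ is a map $f$ from $U^n$ to allocations. It is efficient (individually rational) if $f(u)$ is efficient (individually rational) in $(u,e)$ for every $u$. Its incentive ratio $\zeta(f)$ is the least $c\ge1$ such that
$$u_i\big(f_i(u'_i,u_{-i})\big)\le c\,u_i\big(f_i(u)\big)\qquad\text{for all } u\in U^n,\ i\in N,\ u'_i\in U,$$
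and is $\infty$ if there is no such $c$. We write $\zeta^*(e)$ for the infimum of $\zeta(f)$ over all efficient and individually rational mechanisms for $e$.
\end{definition}

\begin{remark}
In \cite{Polak}, the best outcome after a false report is compared with the worst outcome after a true one. Our upper bounds hold in this strong sense, and our lower bounds hold however ties are broken. Likewise, the lower bounds allow the mechanism to discard commodities, while the mechanisms behind the upper bounds can always hand out the whole supply.
\end{remark}

\begin{definition}[Concentration index]
For $i\in T\subseteq N$, let
$$\sigma_i(T)=\max_{j:\,e_{ij}>0}\frac{e_{ij}}{e_{Tj}},\qquad\text{and put}\qquad \tau(e)=\max_{\emptyset\ne T\subseteq N}\ \sum_{i\in T}\sigma_i(T).$$
\end{definition}

We have $1\le\tau(e)\le\min\{n,m\}$. Indeed, a singleton $T$ gives the value 1, each $\sigma_i(T)$ is at most 1, and replacing the maximum over $j$ by a sum gives a total of at most $m$.

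\begin{example}
A Fisher market corresponds to proportional endowments, $e_{ij}=a_ib_j$, where $a_i$ is the budget of agent $i$. Then $\sigma_i(T)=a_i/\sum_{k\in T}a_k$, so $\tau=1$. Conversely, if $e_i$ and $e_k$ are not proportional, the share of $i$ in $T=\{i,k\}$ varies across the commodities that $T$ owns, and $\sigma_i(T)+\sigma_k(T)>1$. If $a_ib_j\le e_{ij}\le\kappa a_ib_j$ for all $i,j$, then $\tau\le\kappa$, whatever $n$ and $m$ are. At the other extreme, if each agent owns a single commodity and $r$ different commodities are owned, then $\sum_i\sigma_i(N)=r$.
\end{example}

\section{The incentive ratio of efficient and individually rational mechanisms}
\label{sec:results}

We start with the lower bound. Individual rationality lets an agent hold on to the commodity in which her share is largest. If the commodities are complements, the other agents have no use for the matching amounts of the remaining commodities, and efficiency hands these to her.

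\begin{proposition}
\label{prop:lower}
Every efficient and individually rational mechanism $f$ for $e$ satisfies $\zeta(f)\ge\sum_{i\in T}\sigma_i(T)$ for every nonempty $T\subseteq N$.
\end{proposition}

\begin{proof}
Write $E=e_T$ and let the true utility functions be
$$u_i(y)=\min_{j:\,E_j>0}\frac{y_j}{E_j}\quad(i\in T),\qquad u_k(y)=\min\Big\{1,\ \min_{j:\,e_{kj}>0}\frac{y_j}{e_{kj}}\Big\}\quad(k\notin T).$$
An agent $k\notin T$ accepts only bundles $y\ge e_k$, and she is indifferent between all of them. In the truthful outcome $x=f(u)$ the members of $T$ therefore share at most $E$, so
\begin{equation}
\label{eq:pie}
\sum_{i\in T}u_i(x_i)\le1 .
\end{equation}

Fix $i\in T$ and a commodity $j$ attaining $\sigma_i(T)$. For $\eta>0$, let agent $i$ report the linear function $u'_i(y)=y_j/E_j+\eta\sum_l y_l$. Call the outcome $x'$ and put $s=\sum_{k\in T\setminus\{i\}}u_k(x'_k)$. We have $x'_k\ge u_k(x'_k)E$ for $k\in T\setminus\{i\}$ and $x'_k\ge e_k$ for $k\notin T$. Hence $x'_i\le(1-s)E$. Reducing the other agents' bundles to these lower bounds does not change their utilities and leaves $(1-s)E$ for agent $i$. Since $u'_i$ is strictly increasing, efficiency forces $x'_i=(1-s)E$. Individual rationality now gives
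$$(1-s)\Big(1+\eta\sum_lE_l\Big)=u'_i(x'_i)\ge u'_i(e_i)\ge\sigma_i(T).$$
The true utility of $x'_i$ is $1-s$. If $\zeta(f)$ is finite, letting $\eta\to0$ gives $\zeta(f)\,u_i(x_i)\ge\sigma_i(T)$. Sum over $i\in T$ and use \eqref{eq:pie}.
\end{proof}

\begin{remark}
The bound is robust in two ways.
\begin{itemize}
\item Taking expectations, the proof applies to randomised mechanisms all of whose outcomes are efficient and individually rational.
\item Weaken efficiency to the requirement that no agent's utility can be raised above $\gamma\ge1$ times its value without harming another agent. Then still $\zeta(f)\ge\tau(e)/(4\gamma-2)$. To see this, use the report $u'_i(y)=y_j/E_j+(2\gamma-1)u_i(y)$. The bundle $(1-s)E$ has reported utility $2\gamma(1-s)$, so $x'_{ij}/E_j\le1-s\le u'_i(x'_i)/2$. Hence $(2\gamma-1)u_i(x'_i)\ge u'_i(x'_i)/2\ge\sigma_i(T)/2$, and we conclude by \eqref{eq:pie}.
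\end{itemize}
\end{remark}

The unbounded Leontief example in \cite{Polak} compares two equilibria of the same economy, so one might hope to repair the Walrasian mechanism by choosing the equilibrium well. The next result shows that no choice from the core will do.

\begin{proposition}
\label{prop:core}
Let $n=4$, $m=2$ and $\epsilon\in(0,1)$. There are strictly positive endowments with $\tau(e)=1$ for which every efficient mechanism that always selects a core allocation has incentive ratio at least $1/(4\epsilon)$. If the condition $\tau(e)=1$ is dropped, Leontief utilities and one linear false report suffice.
\end{proposition}

\begin{proof}
For $c\ge0$ put $c_1=c_2=0$, $c_3=c_4=c$ and
$$e_1=(2,2\epsilon),\quad e_2=(1,\epsilon),\quad e_3=e_4=(c+\epsilon,1),\qquad u_k(y)=\min\{y_1,\ y_2+c_k\}.$$
For $c=1/\epsilon-\epsilon$ the endowments are proportional, and for $c=0$ the utilities are Leontief. For $v_k\ge0$, agent $k$ has utility at least $c_k+v_k$ exactly when her bundle is at least $(c_k+v_k,v_k)$.

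Write the utilities in the truthful outcome as $c_k+v_k$. Core allocations are individually rational, so $v_k\ge0$. The supply of commodity 2 gives $\sum_kv_k\le2+3\epsilon$. The coalitions $\{2,3\}$, $\{2,4\}$ and $\{1,3,4\}$ cannot improve, so
$$v_2+v_3\ge1+\epsilon,\qquad v_2+v_4\ge1+\epsilon,\qquad v_1+v_3+v_4\ge2+2\epsilon .$$
Adding these gives $2\sum_kv_k-v_1\ge4+4\epsilon$, and so $v_1\le2\epsilon$.

Now let agent 1 report $u'_1(y)=y_1+y_2$, and let $s$ be the value of $v_2+v_3+v_4$ in the new outcome. By efficiency she receives everything that the others do not need, which is $(3+2\epsilon-s,\ 2+3\epsilon-s)$. Individual rationality gives $5+5\epsilon-2s\ge2+2\epsilon$, that is, $s\le\frac32(1+\epsilon)$. Her true utility is therefore at least $1/2$.
\end{proof}

All utility functions in this proof are locally nonsatiated, so competitive allocations are efficient and in the core. The bound thus applies to every selection of competitive equilibria.

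We turn to upper bounds. Given an economy, let $P$ be the set of agents who have positive utility in at least one individually rational allocation. For positive weights $w_1,\dots,w_n$ consider the problem
\begin{equation}
\begin{aligned}
& \text{maximise} & & \prod_{k\in P}u_k(x_k)^{w_k}\\
& \text{subject to} & & x\text{ is an individually rational allocation.}
\end{aligned}
\tag{$\mathcal{NW}$}
\label{prob:nw}
\end{equation}
Its basic properties are standard.

\begin{proposition}
\label{prop:foc}
Problem \eqref{prob:nw} has a solution. Every solution $x$ is efficient, has $u_k(x_k)>0$ for all $k\in P$, and satisfies, for every individually rational allocation $y$,
\begin{equation}
\label{eq:foc}
\sum_{k\in P}w_k\Big(\frac{u_k(y_k)}{u_k(x_k)}-1\Big)\le0 .
\end{equation}
\end{proposition}

\begin{proof}
The individually rational allocations form a compact convex set containing $e$, so a solution exists. For each $k\in P$ choose such an allocation in which $k$ has positive utility. Their average has a positive objective value, and hence so does $x$. A Pareto improvement on $x$ would be individually rational. It could only benefit agents in $P$, and so it would raise the objective. Finally, let $r_k=u_k(y_k)/u_k(x_k)$. Comparing $x$ with $(1-\epsilon)x+\epsilon y$ and using concavity gives $\sum_{k\in P}w_k\log(1+\epsilon(r_k-1))\le0$. Divide by $\epsilon$ and let $\epsilon\downarrow0$.
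\end{proof}

The obvious weights, such as equal weights or shares of the total endowment, do not give a bound in terms of $\tau$.

\begin{example}[Weights must depend on the reports]
\label{exa:fixed}
Let $\ell$ agents own $(1,0)$ and $\ell$ agents own $(0,1)$, so that $\tau=2$, and fix any positive weights. By symmetry, suppose that the second group has at least half of the total weight. Let $i$ be a member of the first group with the least weight, let $T$ consist of $i$ and the second group, and take the utilities from the proof of Proposition \ref{prop:lower}. Problem \eqref{prob:nw} divides $e_T$ among $T$ in proportion to the weights, so agent $i$ has utility at most $1/(\ell+1)$. But $\sigma_i(T)=1$, so she can obtain a utility arbitrarily close to 1. The incentive ratio is at least $n/2+1$.
\end{example}

Here agent $i$ owns little, but nobody else is willing to supply what she owns. Her weight should reflect how hard she is to replace.

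\begin{definition}[Replacement mechanism]
For $k\in N$, let $\beta_k$ be the largest $\beta$ such that some allocation gives agent $k$ at least $\beta e_k$ and gives every other agent an acceptable bundle. The replacement weight of $k$ is $w_k=1/\beta_k$. The replacement mechanism returns any solution of \eqref{prob:nw} with the replacement weights of the reported economy.
\end{definition}

The maximum $\beta_k$ exists by compactness, since $e_k\ne0$. The allocation $e$ shows that $\beta_k\ge1$, so $0<w_k\le1$. The weight $w_k$ does not depend on $u_k$. By Proposition \ref{prop:foc}, the mechanism is efficient and individually rational. Multiplying a utility function by a positive constant does not change its set of outcomes.

From now on $w$ denotes the replacement weights. The analysis rests on two facts. First, although the sum of all weights may be large, the agents who gain substantially from trade have total weight $O(\tau)$. Second, agents of total weight $\delta$ can be dispensed with at the cost of a fraction $\delta$ of everyone's gains, and their reports change the other weights only by a factor $1\pm O(\delta)$. Together these show that manipulators of weight $\delta$ inflict a weighted loss of $O(\delta\tau)$ on the others. By \eqref{eq:foc}, their own weighted gain is no larger.

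\begin{proposition}
\label{prop:total}
Let $x$ be an individually rational allocation. Put $g_k=u_k(x_k)/u_k(e_k)-1$, with $g_k=\infty$ if $u_k(e_k)=0$. Then for all $A,B>0$,
$$\sum_{k\in N}w_k\min\{A,\ Bg_k\}\le(A+B)\,\tau(e).$$
\end{proposition}

\begin{proof}
Let $\theta=A/(A+B)$ and $h_l=\min\{1,Bg_l/A\}\in[0,1]$, so that $\theta h_l\le(1-\theta)g_l$. The bundle
$$y_l=(1-\theta)x_l+\theta(1-h_l)e_l$$
is acceptable to agent $l$. This is clear if $u_l(e_l)=0$, and otherwise concavity gives
$$u_l(y_l)\ge\big[(1-\theta)(1+g_l)+\theta(1-h_l)\big]u_l(e_l)\ge u_l(e_l).$$
Fix $k$ and give $y_l$ to every $l\ne k$. Since $\sum_{l\ne k}x_l\le e_N$, this leaves at least $\theta(e_k+\sum_{l\ne k}h_le_l)$ for agent $k$. By the definition of $\beta_k$,
\begin{equation}
\label{eq:wk}
\theta w_k\le\max_{j:\,e_{kj}>0}\ \frac{e_{kj}}{e_{kj}+\sum_{l\ne k}h_le_{lj}} .
\end{equation}

Let $T$ be a random set that contains each agent $l$ independently with probability $h_l$. The denominator in \eqref{eq:wk} is the expected amount of commodity $j$ owned by $T\cup\{k\}$. By Jensen's inequality, the right-hand side is at most $\mathbb{E}\,\sigma_k(T\cup\{k\})$. The set $T\cup\{k\}$ is independent of the event $k\in T$, so
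$$\theta\sum_kh_kw_k\le\sum_k\Pr(k\in T)\,\mathbb{E}\,\sigma_k(T\cup\{k\})=\mathbb{E}\sum_{k\in T}\sigma_k(T)\le\tau(e).$$
Multiplying by $A+B$ gives the claim.
\end{proof}

We allow a wider class of manipulations than the incentive ratio requires. For nonempty $S\subseteq N$, call an economy $\xi'=(u',e')$ an \textit{$S$-deviation} from $\xi=(u,e)$ if $(u'_k,e'_k)=(u_k,e_k)$ for $k\notin S$ and $e'_i\le e_i$ for $i\in S$. Thus the members of $S$ report any utilities in $U$ and may withhold part of their endowments. Quantities with a prime refer to $\xi'$.

\begin{proposition}
\label{prop:stable}
Let $\xi'$ be an $S$-deviation from $\xi$. Suppose that $\delta=\sum_{i\in S}w_i<1$, and put $\lambda=1-\delta$.
\begin{enumerate}
\item[i)] For every individually rational allocation $x$ of $\xi$ there is an individually rational allocation $y$ of $\xi'$ with $u_k(y_k)\ge\lambda u_k(x_k)+\delta u_k(e_k)$ for all $k\notin S$.
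\item[ii)] $\lambda w'_k\le w_k$ for all $k\in N$.
\item[iii)] $\lambda w_k\le w'_k$ for all $k\notin S$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $i\in S$, let $b^i$ be an allocation of $\xi$ attaining $\beta_i$. Then $\sum_{k\notin S}b^i_k\le e_N-e_i/w_i$. For $k\notin S$ put $b_k=\sum_{i\in S}(w_i/\delta)\,b^i_k$. By concavity $b_k$ is acceptable to $k$, and
\begin{equation}
\label{eq:reserve}
\delta\sum_{k\notin S}b_k\le\delta e_N-e_S .
\end{equation}
Given any allocation $a$ of $\xi$, define
$$\hat a_k=\lambda a_k+\delta b_k\quad(k\notin S),\qquad\hat a_i=\lambda a_i+e'_i\quad(i\in S).$$
By \eqref{eq:reserve} these bundles add up to at most $e_N-e_S+e'_S=e'_N$, so $\hat a$ is an allocation of $\xi'$. Each $i\in S$ receives at least $e'_i$, which is acceptable to her in $\xi'$ whatever $u'_i$ is. Each $k\notin S$ has $u_k(\hat a_k)\ge\lambda u_k(a_k)+\delta u_k(e_k)$; in particular $\hat a_k$ is acceptable if $a_k$ is.

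$i)$ Take $y=\hat x$.

$ii)$ Let $a$ attain $\beta_k$. In $\xi'$, the allocation $\hat a$ gives every agent other than $k$ an acceptable bundle, and $\hat a_k\ge\lambda\beta_ke_k\ge\lambda\beta_ke'_k$. Hence $\beta'_k\ge\lambda\beta_k$.

$iii)$ Let $a$ attain $\beta'_k$. As $e'_N\le e_N$, it is also an allocation of $\xi$. Form $\hat a$ with $e_i$ in place of $e'_i$. The result is an allocation of $\xi$ that gives every agent other than $k$ a bundle acceptable in $\xi$, and gives $k$ at least $\lambda\beta'_ke_k$. Hence $\beta_k\ge\lambda\beta'_k$.
\end{proof}

The last ingredient is an elementary inequality, which lets us combine the optimality conditions of two problems with different weights.

\begin{proposition}
\label{prop:scalar}
Let $\delta\in(0,1)$, $\lambda=1-\delta$, $\nu\in[\lambda^2,1]$ and $t\in[0,1]$, and let $r>0$ satisfy $r\ge1-t$. Then
$$F:=1-r-\nu\Big(\frac{1-\delta t}{r}-1\Big)\le\min\Big\{2(1-\sqrt\lambda),\ (1-\lambda^3)\frac{t}{1-t}\Big\},$$
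where $t/(1-t)=\infty$ for $t=1$.
\end{proposition}

\begin{proof}
Put $Y=1-\delta t$, so that $\max\{\lambda,1-t\}\le Y\le1$. By the AM--GM inequality,
$$F=1+\nu-r-\frac{\nu Y}{r}\le1+\nu-2\sqrt{\nu\lambda}=\delta+(\sqrt\nu-\sqrt\lambda)^2 .$$
Since $\lambda\le\sqrt\nu\le1$, we have $|\sqrt\nu-\sqrt\lambda|\le1-\sqrt\lambda$. So $F\le\delta+(1-\sqrt\lambda)^2=2(1-\sqrt\lambda)$.

For the second bound let $t<1$. If $r\ge Y$, we use $\nu\le1$ to get
$$F\le2-r-\frac Yr\le2(1-\sqrt Y)=\frac{2\delta t}{1+\sqrt Y}\le\frac{\delta t}{Y}\le(1-\lambda^3)\frac{t}{1-t}.$$
If $r<Y$, then $r<1$ and $\nu\ge\lambda^2$ give $F\le1-r-\lambda^2(Y-r)$. This expression decreases in $r$, and at $r=1-t$ it equals $(1-\lambda^3)t$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Under Assumption \ref{ass}, let $\xi'$ be an $S$-deviation from $\xi$, and let $x$ and $x'$ be any outcomes of the replacement mechanism for $\xi$ and $\xi'$. Let the members of $S$ divide what they receive and what they withheld into bundles $z_i$, so that $\sum_{i\in S}z_i\le\sum_{i\in S}(x'_i+e_i-e'_i)$. Then
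$$u_i(z_i)\le\big(4\tau(e)+2\big)\,u_i(x_i)\qquad\text{for at least one }i\in S.$$
In particular, the replacement mechanism has incentive ratio at most $4\tau(e)+2$.
\end{theorem}

\begin{proof}
Write $\tau=\tau(e)$, and suppose that the inequality fails for every $i\in S$. Put $z_k=x'_k$ for $k\notin S$. Then $z$ is an individually rational allocation of the true economy $\xi$, and $S\subseteq P$. Let $H=P\setminus S$ and $\delta=\sum_{i\in S}w_i$. For $k\in P$ put
$$r_k=\frac{u_k(z_k)}{u_k(x_k)},\qquad t_k=1-\frac{u_k(e_k)}{u_k(x_k)}\in[0,1].$$
Then $r_k\ge1-t_k$, and $t_k/(1-t_k)$ is the number $g_k$ of Proposition \ref{prop:total}. Inequality \eqref{eq:foc}, applied to $x$ and $z$, gives
\begin{equation}
\label{eq:loss}
(4\tau+1)\,\delta<\sum_{i\in S}w_i(r_i-1)\le\sum_{k\in H}w_k(1-r_k)=:L .
\end{equation}
We reach a contradiction by showing that $L\le(4\tau+1)\delta$.

Since $1-r_k\le t_k\le\min\{1,g_k\}$, Proposition \ref{prop:total} with $A=B=1$ gives $L\le2\tau$. This settles the case $\delta\ge1$.

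Now let $\delta<1$ and $\lambda=1-\delta$. Take the allocation $y$ of $\xi'$ given by Proposition \ref{prop:stable} i). It satisfies
\begin{equation}
\label{eq:y}
u_k(y_k)\ge(1-\delta t_k)\,u_k(x_k)>0\qquad(k\in H),
\end{equation}
so $H\subseteq P'$. Conversely, an agent $k\in P'\setminus S$ has $u_k(z_k)=u_k(x'_k)>0$ and therefore lies in $P$. Thus $P'\setminus S=H$, and $r_k>0$ for $k\in H$.

Apply \eqref{eq:foc} in the economy $\xi'$, to $x'$ and $y$. The term of an agent $i\in S\cap P'$ is at least $-w'_i$. With \eqref{eq:y} and Proposition \ref{prop:stable} ii), we obtain
$$\sum_{k\in H}w'_k\Big(\frac{1-\delta t_k}{r_k}-1\Big)\le\sum_{i\in S}w'_i\le\frac\delta\lambda .$$
For $k\in H$ put $\nu_k=\lambda w'_k/w_k$. By Proposition \ref{prop:stable} ii) and iii), $\nu_k\in[\lambda^2,1]$. Multiplying the last inequality by $\lambda$ and comparing with the definition of $L$ gives
$$L\le\delta+\sum_{k\in H}w_k\Big[1-r_k-\nu_k\Big(\frac{1-\delta t_k}{r_k}-1\Big)\Big].$$
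Let $A=2(1-\sqrt\lambda)$ and $B=1-\lambda^3$. By Propositions \ref{prop:scalar} and \ref{prop:total},
$$L\le\delta+\sum_{k\in H}w_k\min\{A,\ Bg_k\}\le\delta+(A+B)\tau .$$
Finally, $1+2\sqrt\lambda+\lambda^3\ge4\lambda$ by the AM--GM inequality, so $A+B=3-2\sqrt\lambda-\lambda^3\le4\delta$. Hence $L\le(4\tau+1)\delta$, contradicting \eqref{eq:loss}.

The last statement is the case $S=\{i\}$, $e'_i=e_i$, $z_i=x'_i$.
\end{proof}

\begin{theorem}
\label{thm:main}
Under Assumption \ref{ass}, every endowment profile $e$ satisfies
$$\tau(e)\le\zeta^*(e)\le\min\{n,\ 4\tau(e)+2\}.$$
Over all endowment profiles with $n$ agents and $m$ commodities,
$$\min\{n,m\}\le\sup_e\zeta^*(e)\le\min\{n,\ 4m+2\},$$
so the supremum is exactly $n$ when $n\le m$. The lower bound $\min\{n,m\}$ remains true if endowments are strictly positive and every utility function, true or reported, is linear or Leontief.
\end{theorem}

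\begin{proof}
Proposition \ref{prop:lower} and Theorem \ref{thm:upper} give $\tau(e)\le\zeta^*(e)\le4\tau(e)+2$. For the bound $n$, solve \eqref{prob:nw} with all weights equal to 1. If a false report strictly benefits agent $i$, the resulting allocation $x'$ is individually rational in the true economy and $i\in P$. Then \eqref{eq:foc} gives $u_i(x'_i)/u_i(x_i)\le|P|\le n$.

The upper bound on the supremum follows from $\tau(e)\le m$. For the lower bound let $r=\min\{n,m\}$. Give each agent one unit of one of the first $r$ commodities, using all $r$ of them, and then add $\epsilon>0$ to every entry of $e$. The resulting profile has $\sum_i\sigma_i(N)\ge r/(1+n\epsilon)$. Apply Proposition \ref{prop:lower} with $T=N$ and let $\epsilon\to0$. For this $T$, its proof uses only a Leontief utility function and linear false reports.
\end{proof}

Table \ref{tab:overview} collects the bounds.

\begin{table}[!h]
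\caption{The least incentive ratio of an efficient and individually rational mechanism under Assumption \ref{ass}.}
\begin{center}
\begin{tabular}{ l c c }
\hline
Setting & Lower bound & Upper bound\\
\hline
Any given endowments $e$ & $\tau(e)$ & $\min\{n,4\tau(e)+2\}$\\
Worst endowments, $n\le m$ & $n$ & $n$\\
Worst endowments, $n>m$ & $m$ & $\min\{n,4m+2\}$\\
Worst endowments, $n=4$, $m=2$, core outcomes & $\infty$ & --\\
\hline
\end{tabular}
\end{center}
\label{tab:overview}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
The gap between Fisher markets and exchange economies found in \cite{Polak} has two sources. Concentrated ownership forces a factor $\tau(e)$ on every efficient and individually rational mechanism for concave utilities. Anything beyond a constant multiple of this is due to the choice of mechanism, and it can be removed at the price of sometimes leaving the core.

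Three questions remain. We have not closed the gap between $\tau(e)$ and $4\tau(e)+2$, and in particular we do not know the exact worst case for $n>m$. The lower bound uses complementary commodities, so it does not exclude a constant ratio when all utilities are linear, or all are Cobb--Douglas. Finally, the replacement mechanism uses cardinal information, as the incentive ratio itself does. For utilities that are homogeneous of degree one it depends only on preferences, but we do not know whether a mechanism that uses preferences alone can have ratio $O(\tau)$ on all of $U$.

\end{document}
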